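# The price of algebraic connectivity in directed formations and under node deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a directed formation must amplify the motion of its leader. The followers are identical linear agents with two integrators, coupled through one Laplacian with nonnegative weights and bounded weighted in-degree. For every digraph of depth $D\ge2$, the largest leader-to-follower $H_\infty$ gain $\gamma$ is at least $cD/\log D$. With $N$ followers and algebraic connectivity $\lambda$, moreover,
$$\log(e\gamma)\ge c\Big(\log D+\frac{D}{\lambda^{-1/2}+\log(N/D)}\Big).$$
For the standard second-order consensus protocol and $\lambda\le1$, weighted digraphs attain both bounds up to constants. For layered path graphs with $m$ follower layers, we obtain $\log(e\gamma)\ge c(\log m+m\sqrt\lambda)$ at any width. For the same protocol, node deletions from a rectangular formation attain this order.

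## I. Introduction

The algebraic connectivity of a network sets the asymptotic rate of consensus [1], [2] and is a common design objective for robot formations. In a directed graph it can stay away from zero as the formation grows [3]. Yoshise and Yamamoto [4] studied it for layered path graphs, asking which robots may leave without harming performance. Under a local condition on neighborhoods, they proved that the connectivity stays equal to one exactly when every remaining follower has a neighbor in the layer above.

This paper asks what preserving the connectivity does to the response of the formation, and whether another topology could do better. We measure the response by the *amplification* $\gamma$, the largest $H_\infty$ gain from the leader to a follower.

Much is known for chains. Predecessor following with two integrators is string unstable [5]. The gain grows linearly in a symmetric chain [6] and exponentially in an asymmetric one [7]. Impossibility results also cover strings with limited communication range [8] and with more general controllers [9]. The closest result is that of Herman, Martinec, Hurák and Šebek [10]: on weighted paths, a uniformly positive algebraic connectivity forces exponential amplification. Their proof factors the transfer function over the Laplacian eigenvalues, which is special to paths.

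Beyond chains, disturbance amplification has been analyzed for undirected graphs [11] and directed trees [12], and loss of stability for general digraphs [13]. To our knowledge, the least possible amplification over all digraphs has not been determined, with or without a constraint on the connectivity.

### Contribution

The lower bounds below hold for identical linear agents with two integrators, one Laplacian, and bounded weighted in-degree. The matching constructions use the second-order protocol simulated in [4].

1. The least amplification over all weighted digraphs of depth $D$ is $\Theta(D/\log D)$ (Theorem 1). No topology of growing depth has bounded amplification, and the symmetric chain misses the optimum by a logarithmic factor.
2. We find the order of the least $\log(e\gamma)$ for every depth, size and required connectivity in $(0,1]$ (Theorem 2). The exponential law of [10] fails for general digraphs. With connectivity one and at most $D^2$ followers, the optimum is $\exp(\Theta(D/\log D))$, even with at most two incoming and two outgoing edges per node.
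3. We find the corresponding trade-off for node deletion in layered path graphs (Theorem 3). A deletion that keeps connectivity one and empties no layer leaves the amplification exponential. In a rectangular formation, deletions that lower the connectivity can reduce it to at most linear growth.

### Paper organization

Section II sets up the model and recalls three classical facts. Section III proves the lower bounds, gives the constructions, and then specializes to layered path graphs. Section IV treats a rectangular formation explicitly, and Section V concludes.

## II. Preliminaries

A *formation* $G$ is a finite weighted digraph with a leader $0$ and a set $V$ of $N$ followers. An edge $(u,v)$ has weight $w_{vu}>0$, and we say that $v$ *listens to* $u$. The leader listens to nobody, every follower is reachable from it, and
$$\sum_u w_{vu}\le\Delta\qquad(v\in V),$$
where $\Delta\ge3$ is fixed. The *depth* $D$ is the largest graph distance from the leader to a follower.

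Let $A$ be the Laplacian $L_G$ with the leader's row and column removed. The *algebraic connectivity* $\lambda=\operatorname{Re}\lambda_2(L_G)$ is the least real part of an eigenvalue of $A$.

In the Laplace domain, the deviations from the desired positions satisfy
$$p_v=M(s)\sum_u w_{vu}(p_u-p_v).$$
We assume throughout that the open loop $M$ has two integrators:
$$1/M(s)=s^2k(s),\qquad k\text{ analytic near }0,\quad k(0)>0. \tag{1}$$
This permits dynamic controllers and a common delay. The *standard protocol*, with unit relative position and velocity gains, has $M(s)=(1+s)/s^2$.

Define
$$F(z)=(zI+A)^{-1}A\mathbf 1,\qquad \gamma=\max_{v\in V}\ \sup_{\operatorname{Re}s>0}|F_v(1/M(s))|,\qquad g=\log(e\gamma).$$
Here $F_v(1/M(s))$ is the transfer function from the leader to $v$, and we call $F_v$ the *response* of $v$. Since $F(0)=\mathbf 1$, we have $\gamma,g\ge1$. In proving lower bounds we may assume $\gamma<\infty$.

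Positive constants $c,C$ depend only on $M$ and $\Delta$ and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$.

**Fact 1 (M-matrices [14]).** The number $\lambda$ lies in $(0,\Delta]$ and is an eigenvalue of $A$ with a nonnegative left eigenvector. For $x<\lambda$, the matrix $A-xI$ has a nonnegative inverse and positive principal minors.

**Fact 2 (Two-constants theorem [15]).** Let $f$ be analytic on a closed half-plane, with $|f|\le\gamma$. Suppose $|f|\le\gamma e^{-K}$, $K\ge0$, on a boundary segment that subtends the angle $\vartheta$ at an interior point $\xi$. Then $|f(\xi)|\le\gamma e^{-K\vartheta/\pi}$.

**Fact 3 (Kaluza's theorem [16]).** If $c_0=1$, $c_n>0$ and $c_n^2\le c_{n-1}c_{n+1}$ for all $n\ge1$, then $(\sum_n c_nu^n)^{-1}=1-\sum_{j\ge1}a_ju^j$ with all $a_j\ge0$.

## III. Results

We begin with estimates valid for every formation and then construct formations that meet them. Theorems 1 and 2 combine the two. Node deletion is treated last.

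### A. Lower bounds from hitting times

Consider the Markov chain that jumps from $v$ to $u$ at rate $w_{vu}$, and let $\tau$ be the time at which it reaches the leader. From $v$, the density of $\tau$ is $(e^{-tA}A\mathbf 1)_v$. Hence
$$F_v(z)=\mathbb E_v e^{-z\tau}\qquad(\operatorname{Re}z>-\lambda). \tag{2}$$
Fix a follower $v_*$ at distance $D$. Write $F_*=F_{v_*}$ and $h=\mathbb E_{v_*}\tau$. Jensen's inequality gives
$$F_*(x)\ge e^{-xh}\qquad(x>-\lambda). \tag{3}$$
For $0<x<\lambda$, put $\Phi(x)=\max_vF_v(-x)$.

The agent dynamics enter the lower bounds only through the next lemma.

**Lemma 1.** There is $\kappa>0$, depending only on $M$, such that $|F_v(\zeta^{-2})|\le\gamma$ for all $v$ whenever $|\operatorname{Re}\zeta|\ge\kappa$.

*Proof.* The map $w=s\sqrt{k(s)}$ is invertible near zero, and its inverse satisfies $1/s=\sqrt{k(0)}/w+O(1)$. Take $w=1/\zeta$ with $\operatorname{Re}\zeta$ sufficiently large. Then $\operatorname{Re}s>0$ and $1/M(s)=\zeta^{-2}$. The other half-plane follows because $\zeta^{-2}$ is even. ∎

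We first show that small amplification forces a long hitting time. Poisson-type integrals are used for strings in [5], [8], and the estimate in the proof resembles the Carne–Varopoulos bound for reversible chains [17].

**Lemma 2.** Every formation satisfies $gh\ge cD^2$.

*Proof.* From $v_*$ the chain needs at least $D$ jumps, each occurring at rate at most $\Delta$. Thus $h\ge D/\Delta$, and $|F_*(z)|\le(1+\operatorname{Re}z/\Delta)^{-D}$ for $\operatorname{Re}z\ge0$.

On the segment $\zeta=\kappa+iy$, $|y|\le\kappa/2$, we have $\operatorname{Re}\zeta^{-2}\ge1/(3\kappa^2)$, so $|F_*(\zeta^{-2})|\le e^{-cD}$. At a real point $\xi>\kappa$, this segment subtends an angle of at least $\pi\kappa/(4\xi)$. Lemma 1, Fact 2 and (3) give a constant $a>0$ such that
$$-h/\xi^2\le\log F_*(\xi^{-2})\le g-aD/\xi\qquad(\xi>\kappa).$$
If $aD/(2g)>\kappa$, take this value of $\xi$ to obtain $gh\ge a^2D^2/4$. Otherwise $g\ge aD/(2\kappa)$, and $h\ge D/\Delta$ finishes the proof. ∎

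In the other direction, a long hitting time forces a large gain somewhere in the formation.

**Lemma 3.** Every formation satisfies $h\le16\kappa^2\gamma^2g$.

*Proof.* Let $0<x<\lambda$ and $z=(\kappa+ix^{-1/2})^{-2}$. Then $\|F(z)\|_\infty\le\gamma$ and $|z+x|\le2\kappa x^{3/2}$. We use the identity of rational functions
$$F(-x)=F(z)+(z+x)(A-xI)^{-1}F(z).$$
The matrix $x(A-xI)^{-1}$ is nonnegative, with row sums $F(-x)-\mathbf 1$. Therefore
$$\Phi(x)\le\gamma+2\kappa\gamma\sqrt x\,\Phi(x).$$
With $x_0=(4\kappa\gamma)^{-2}$, it follows that $\Phi(x)\le2\gamma$ whenever $x\le x_0$ and $x<\lambda$.

Averaging $F(-x)$ against the left eigenvector in Fact 1 gives $\Phi(x)\ge\lambda/(\lambda-x)$, which is unbounded as $x\uparrow\lambda$. Hence $x_0<\lambda$. By (3), $e^{x_0h}\le\Phi(x_0)\le2\gamma$. ∎

The connectivity enters through a maximum principle in the strip that Lemma 1 leaves uncontrolled.

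**Proposition 1.** If $0<x<\lambda$, $K\ge D$ and $\Phi(x)\le e^K$, then
$$g\ge\frac{cD}{x^{-1/2}+\log(K/D)}.$$

*Proof.* Put $y_0=x^{-1/2}$. On the half-strip $|\operatorname{Re}\zeta|\le\kappa$, $\operatorname{Im}\zeta\ge y_0$, we have $|\zeta^{-2}|\le x$. By (2), $F_*(\zeta^{-2})$ is analytic there and bounded by $e^K$. Consider the subharmonic function
$$\log|F_*(\zeta^{-2})|-g-2Ke^{-(\operatorname{Im}\zeta-y_0)/\kappa}\cos(\operatorname{Re}\zeta/\kappa).$$
It is nonpositive on the sides by Lemma 1, and on the base because $2\cos1>1$. It tends to $-g$ at infinity, so it is nonpositive throughout. At $\zeta=iy$, (3) yields
$$h/y^2\le g+2Ke^{-(y-y_0)/\kappa}\qquad(y\ge y_0).$$

Take $y=\sqrt{h/(2g)}$. Then either $y\le y_0$ or $y\le y_0+\kappa\log(2K/g)$. Lemma 2 gives $y\ge c_1t$, where $t=D/g$. Thus
$$c_1t\le y_0+\kappa\log(K/D)+\kappa\log^+(2t).$$
The last term is at most $c_1t/2+C$. The constant can be absorbed because $y_0\ge\Delta^{-1/2}$. ∎

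**Lemma 4.** Every formation satisfies $\Phi(\lambda/2)\le2^N$.

*Proof.* Cramer's rule and the expansion of a cofactor along paths give
$$F_v(-x)\det(A-xI)=\sum_P w(P)\det\big((A-xI)_{V\setminus P}\big).$$
Here $P$ runs over the simple directed paths from the leader to $v$, $w(P)$ is the product of the edge weights, and the empty determinant is one.

Each principal minor on the right is nonincreasing on $[0,\lambda)$, since its derivative is minus a sum of principal minors, which are positive by Fact 1. Comparing with $x=0$,
$$F_v(-\lambda/2)\le\frac{\det A}{\det(A-\lambda I/2)}=\prod_{\mu}\frac{|\mu|}{|\mu-\lambda/2|}.$$
The product runs over the $N$ eigenvalues of $A$. Each has modulus at least $\lambda$, so each factor is at most two. ∎

### B. Formations with small amplification

All constructions use the standard protocol. Put
$$\Omega=\{s^2/(1+s):\operatorname{Re}s>0\},\qquad q(z)=1/(1+z).$$
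In each construction $A$ has real positive eigenvalues $\mu$. The closed loop is therefore internally stable, since $s^2+\mu s+\mu$ is Hurwitz.

**Lemma 5.** If $z\in\Omega$, $\operatorname{Re}\phi\ge2/5$ and $|\operatorname{Im}\phi|\le1/5$, then $|1+z\phi^2|\ge1/(15|\phi|)$. In particular,
$$|z+\mu|\ge\mu^{3/2}/15\qquad(0<\mu\le6). \tag{4}$$

*Proof.* Let $p=1/z=\eta^2+\eta$, where $\eta=1/s$. Since $\operatorname{Re}\eta>0$, we have $\operatorname{Re}p\ge-(\operatorname{Im}p)^2$.

Put $X=\operatorname{Re}\phi$. If $|p+\phi^2|\le X/10$, then $|\operatorname{Im}p|\le X/2$ and $\operatorname{Re}p\le-X^2+1/25+X/10\le-X^2/2$, a contradiction. Hence $|p+\phi^2|\ge X/10\ge|\phi|/12$, and $|p/(p+\phi^2)|\le1+12|\phi|\le15|\phi|$. For (4), take $\phi=\mu^{-1/2}$. ∎

**Lemma 6.** Let $z'=2\cosh\theta-2$, where $\theta=\alpha+i\beta$, $\alpha\ge0$ and $|\beta|\le\pi$. Suppose $|z'+\mu|\ge\mu^{3/2}/50$ for all $0<\mu\le4$. Then $\alpha\ge c\beta^2$ and $\alpha\ge c\min(1,|z'|)$.

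*Proof.* The first claim is immediate if $\alpha\ge\min(1,|\beta|)$. Otherwise take $\mu=2-2\cos\beta$, which gives
$$c|\beta|^3\le|z'+\mu|=2|\cosh\theta-\cosh i\beta|\le C\alpha|\beta|.$$
For the second claim, if $\alpha\le1$ then $|z'|\le C(\alpha^2+\beta^2)\le C\alpha$. ∎

The first construction is the asymmetric chain of [3], [7].

**Proposition 2.** For $D\ge2$ and $0<\lambda_0\le1$, there is a formation with $N=D$, depth $D$, $\lambda\ge\lambda_0$ and $g\le C(\log D+D\sqrt{\lambda_0})$.

*Proof.* If $\lambda_0>1/4$, use the directed path with unit weights. Its responses are $q^n$, and $|q|\le15$ by (4).

Otherwise let $\delta=\max(\sqrt{\lambda_0},1/(2D))$ and $r=1-\delta$. Node $n$ listens to $n-1$ with weight $1$ and, if $n<D$, to $n+1$ with weight $r^2$. With $S=\operatorname{diag}(r^n)$ and the lower shift matrix $J$,
$$SAS^{-1}=(I-rJ)^{\mathsf T}(I-rJ).$$
This symmetric matrix has spectrum in $[\delta^2,4]$. By (4), $\gamma\le15\delta^{-3}r^{-D}\le120D^3e^{2\delta D}$. ∎

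The second construction suppresses the reflection at the end of the chain by attaching a long absorbing tail.

**Proposition 3.** For $D\ge2$, there is a formation of depth $D$ with $\gamma\le CD/\log D$.

*Proof.* Put $\varepsilon=(\log D)/(4D)$, $\nu=2\cosh\varepsilon-2$ and $n_0=2D$. Let $\chi_n=\cosh(\varepsilon(n_0-n))$ for $n\le n_0$, and $\chi_n=1$ for $n>n_0$.

The followers are $1,\dots,N$, with $N>n_0$ chosen below. Node $n$ listens to $n\pm1$, when present, with weight $\chi_{n\pm1}/\chi_n$. It also listens to the leader with weight $\nu_n$, equal to $0$, $\nu/2$ or $\nu$ according as $n<n_0$, $n=n_0$ or $n>n_0$. The depth is $D$. Every weighted in-degree is $2+\nu\le3$, except the last, which is $1+\nu$.

The quantities $Y_n=\chi_nF_n(z)$ are determined by
$$(z+2+\nu)Y_n=Y_{n-1}+Y_{n+1}+\nu_n,\qquad Y_0=\chi_0,\quad Y_{N+1}=Y_N.$$
Let $\xi=\nu/(\nu+z)$, and let $\rho$ be the root of $\rho+\rho^{-1}=z+2+\nu$ in the unit disc. By (4), $|\xi|\le15/\varepsilon$ and $\sup_\Omega|\rho|<1$. A particular solution of the recurrence is
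$$Z_n=\tfrac12\xi\rho^{n_0-n}\quad(n\le n_0),\qquad Z_n=\xi-\tfrac12\xi\rho^{n-n_0}\quad(n\ge n_0).$$
Imposing the two boundary conditions gives
$$Y_n=Z_n+(\chi_0-Z_0)\rho^n+\frac{b\,\rho^{N-n_0+1}}{1+\rho^{2N+1}}\big(\rho^{N-n}-\rho^{N+n}\big),$$
where $b=(\chi_0-Z_0)\rho^{n_0}-\xi/2$.

For large $N$, the last term has modulus at most one, uniformly in $z\in\Omega$ and $n\le N$. Thus $|F_n|\le2|\xi|+\chi_0+1\le30/\varepsilon+\sqrt D+1$. ∎

We next use width to reduce the amplification while keeping $\lambda=1$. Call a formation *unit acyclic* if it has no directed cycle and every follower has weighted in-degree one. Then $A=I-T$ with $T$ nonnegative and nilpotent, so $\lambda=1$.

A *fan* is a unit acyclic formation with followers $x_0,x_1,\dots$, in which $x_k$ listens to no nodes other than $x_{k+1}$ and the leader. Its *head* is $x_0$. The next lemma is a form of the Coxian representation of acyclic phase-type distributions [18].

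**Lemma 7.** Let $F$ be the response vector of a unit acyclic formation with $N$ followers, and let $\pi$ be a probability row vector. There is a fan with at most $N$ followers whose head has response $\pi F$ and whose responses are all convex combinations of entries of $F$.

*Proof.* The numbers $S_k=\pi T^k\mathbf 1$ are nonincreasing, with $S_0=1$ and $S_N=0$. Whenever $S_k>0$, put $y_k=\pi T^kF/S_k$. From $(1+z)F=TF+\mathbf 1-T\mathbf 1$ we get
$$(1+z)y_k=\frac{S_{k+1}}{S_k}\,y_{k+1}+1-\frac{S_{k+1}}{S_k},$$
with the first term omitted if $S_{k+1}=0$. These are the equations of a fan. ∎

A large triangular Toeplitz matrix behaves as if its spectrum filled the range of its symbol [19]. We choose a symbol whose range approaches zero while avoiding $-\Omega$. This lets an acyclic graph imitate slow modes.

**Lemma 8.** There is $c_2>0$ such that, for every integer $\ell\ge2$, some fan with at most $e^{49\ell}$ followers has the following properties on $\Omega$. All its responses are bounded by $C\ell^2$, and its head response $f$ satisfies
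$$|f(z)|\le(1+C/\ell)\,e^{-c_2\min(1,|z|)}. \tag{5}$$

*Proof.* *Step 1: a Toeplitz formation.* For $|u|<1$, let $\phi(u)=1+\frac18\log\frac1{1-u}$. Its values satisfy the hypotheses of Lemma 5.

The coefficients of $\phi^2$ are $d_0=1$ and $d_n=(8+H_{n-1})/(32n)$, where $H_j$ is the $j$-th harmonic number. We have $d_1^2\le d_0d_2$. For $n\ge2$ and $\delta=1/(8+H_{n-1})$,
$$\frac{d_{n-1}d_{n+1}}{d_n^2}=\frac{n^2}{n^2-1}\Big(1-\frac{\delta+\delta^2}{n(n-1)}\Big)\ge1.$$
Fact 3 gives $\phi^{-2}=1-\sum_{j\ge1}a_ju^j$ with $a_j\ge0$. Letting $u\uparrow1$ shows that $\sum_ja_j=1$.

For $z\in\Omega$, define $f_n(z)$ by
$$\sum_{n\ge0}f_n(z)u^n=\frac1{(1-u)(1+z\phi(u)^2)}. \tag{6}$$
By Lemma 5, the right side is analytic in the unit disc and bounded by $15|\phi(u)|/|1-u|$. Cauchy's formula on $|u|=1-1/(n+2)$ gives
$$|f_n(z)|\le C\log^2(n+2). \tag{7}$$
Multiplying (6) by $z+\phi^{-2}$ and comparing coefficients,
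$$(1+z)f_n=\sum_{j=1}^na_jf_{n-j}+1-\sum_{j=1}^na_j.$$
For every $W$, therefore, $f_0,\dots,f_{W-1}$ are the responses of a unit acyclic formation.

*Step 2: a mixture with gain close to one.* Let $\varsigma$ be the semicircle law on $[-2,2]$. Its Stieltjes transform is $\int(2\cosh\theta-y)^{-1}d\varsigma(y)=e^{-\theta}$ for $\operatorname{Re}\theta>0$. Put
$$r=1-1/\ell,\qquad \mu(y)=\tfrac14(1+r^2-ry)\in[1/(4\ell^2),1],\qquad d\sigma=\frac{d\varsigma}{4\mu}.$$
Then
$$\int\frac{\mu}{\mu+z}\,d\sigma=\frac{e^{-\theta}}r,\qquad\text{where } 2\cosh\theta-2=z':=\frac{4z+\ell^{-2}}r. \tag{8}$$
At $z=0$ we have $e^{-\theta}=r$, so $\sigma$ is a probability measure. For $z\in\Omega$, (4) shows that $z'$ satisfies the hypothesis of Lemma 6. Hence
$$\operatorname{Re}\theta\ge c_2\min(1,|z|)-C/\ell. \tag{9}$$

Define $u_y\in[0,1)$ by $\phi(u_y)=\mu(y)^{-1/2}$, so that $1-u_y\ge e^{-16\ell}$. The numbers $\pi_n=\int(1-u_y)u_y^n\,d\sigma(y)$ form a probability distribution with mean at most $e^{16\ell}$. By (6)–(8), $\sum_n\pi_nf_n=e^{-\theta}/r$.

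*Step 3: truncation.* Take $W=\lceil e^{48\ell}\rceil$, and move the mass of $\pi$ on $\{n\ge W\}$ to $n=0$. By (7), the resulting mixture $f$ differs from $e^{-\theta}/r$ by at most
$$C\sum_{n\ge W}\pi_n\sqrt n\le CW^{-1/2}e^{16\ell}\le C/\ell.$$
Together with (9), this proves (5). Lemma 7 realizes $f$ by a fan, and (7) bounds all its responses by $C\ell^2$. ∎

**Proposition 4.** For integers $D,\ell\ge2$, there are unit acyclic formations of depth at least $D$ of each of the following kinds:

1. a formation with $N\le De^{49\ell}$ and $g\le C(\log\ell+D/\ell)$;
2. a formation with at most two incoming and two outgoing edges per node, $N\le De^{C\ell}$ and $g\le C(\ell+D/\ell)$.

*Proof.* For the first, stack $D$ copies of the fan in Lemma 8 as layers, with each head acting as the leader of the next layer. Then $\gamma\le C\ell^2(1+C/\ell)^D$.

For the second, let $J=C_1\ell$ and $K=\lceil15J/c_2\rceil$. Choose the integer constant $C_1$ so large that $2^J\ge Ke^{49\ell}$. Apply Lemma 7 to a stack of $K$ fans, with $\pi$ concentrated at the last head. This gives a single fan with at most $2^J$ followers, head response $f^K$, and all responses bounded by $C\ell^2$.

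Form a block by feeding this fan through a binary tree of height $J$ with unit weights, so that each fan node listens to its own leaf in place of the leader. The response from the root to the head is $q^Jf^K$. Since $|q|=|1-zq|\le e^{15\min(1,|z|)}$, (5) gives $|q^Jf^K|\le C$. All responses within the block are bounded by $e^{C\ell}$. Now connect $\lceil D/\ell\rceil$ blocks in series, with each head serving as the next root. ∎

### C. Amplification of general digraphs

**Theorem 1.** Under (1), every formation of depth $D\ge2$ satisfies $\gamma\ge cD/\log D$. For the standard protocol,
$$\inf\{\gamma(G):G\text{ has depth }D\}\asymp D/\log D.$$

*Proof.* Lemmas 2 and 3 give $cD^2\le gh\le16\kappa^2\gamma^2g^2$. Thus $\gamma\log(e\gamma)\ge cD$, which implies the lower bound. Proposition 3 supplies the upper bound. ∎

**Theorem 2.** Let $N\ge D\ge2$ be integers and $0<\lambda_0\le1$. Let $\Gamma$ be the infimum of $\gamma$ over formations with at most $N$ followers, depth at least $D$, and $\lambda\ge\lambda_0$. For the standard protocol,
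$$\log(e\Gamma)\asymp\log D+\frac{D}{\lambda_0^{-1/2}+\log(N/D)}.$$
The lower bound holds for every open loop satisfying (1) and every $\lambda_0>0$.

*Proof.* *Lower bound.* The right side increases with $D$ and $\lambda_0$ and decreases with $N$, so we may use the actual parameters of the formation. Theorem 1 and $g\ge1$ give $g\ge c\log D$. The other term follows from Lemma 4 and Proposition 1 with $x=\lambda/2$ and $K=N$.

*Upper bound.* If $\log(N/D)\le98\lambda_0^{-1/2}$, use Proposition 2. Otherwise use Proposition 4(1) with $\ell=\min(D,\lfloor\log(N/D)/49\rfloor)\ge2$. ∎

**Corollary 1.** For the standard protocol and large $D$, the infimum of $\gamma$ over formations with depth at least $D$, at most $D^2$ followers and $\lambda=1$ is $\exp(\Theta(D/\log D))$. This remains true if each node is restricted to two incoming and two outgoing edges.

*Proof.* Combine the lower bound of Theorem 2 with Proposition 4(2), taking $\ell=\lfloor c\log D\rfloor$. ∎

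**Remark 1.** If the number of outgoing edges per node is bounded, the depth grows at least logarithmically in $N$. By Theorem 1, no such family has bounded amplification as $N\to\infty$, whatever its edge directions and admissible weights.

### D. Layered path graphs under node deletion

Following [4], a *layered path graph* has unit weights and consists of the leader followed by $m$ nonempty layers. Each layer is a disjoint union of undirected paths, possibly single nodes. All other edges go from the leader to the first layer or from one layer to the next. We consider only those that are formations, so the in-degrees are at most $\Delta$.

In this class, width cannot be exploited as it was in Proposition 4.

**Lemma 9.** A layered path graph satisfies $\Phi(\lambda/2)\le(1+8\Delta/\lambda)^m$.

*Proof.* The matrix $A$ is block triangular. Each diagonal block $A_j$ is symmetric and tridiagonal, with spectrum in $[\lambda,2\Delta]$.

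Put $x=\lambda/2$ and $P=I-(A_j-xI)/(2\Delta)$. A row of $P^k$ has at most $2k+1$ nonzero entries, each bounded by $\|P\|_2^k\le(1-x/(2\Delta))^k$. Summing the Neumann series gives $\|(A_j-xI)^{-1}\|_\infty\le4\Delta/x^2$.

From one layer to the next, the maximum of $F_v(-x)$ therefore grows by a factor of at most $\|(A_j-xI)^{-1}A_j\mathbf 1\|_\infty\le1+4\Delta/x$. ∎

Let $R_m$ be the rectangular formation with $m$ layers, each a path on the columns $-2m,\dots,2m$. Every node of the first layer listens to the leader, and every other follower listens to the node directly above it. A deletion of followers is *admissible* if it empties no layer and leaves every remaining follower reachable.

**Lemma 10.** For the standard protocol and integers $1\le\ell\le m$, some admissible deletion from $R_m$ gives $\lambda\ge4/(25\ell^2)$ and $g\le C(\log\ell+m/\ell)$.

*Proof.* *Step 1: the deletion.* In each layer keep the central node and an adjoining segment, on the right in odd layers and on the left in even layers. In the first layer keep only the central node. Then only central nodes have an upper neighbor.

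Let the sizes of the subsequent layers form descending runs
$$k_1,k_1-1,\dots,1,\quad k_2,k_2-1,\dots,1,\quad\dots,$$
stopping at layer $m$. The numbers $k_i\in\{\ell+1,\dots,2\ell\}$ are chosen below. At most $B=\lceil m/\ell\rceil$ runs are needed.

A layer of size $n$ contributes the block $A^{(n)}$ of a path pinned at one end. Its eigenvalues are
$$\mu_j=4\sin^2\frac{(2j-1)\pi}{2(2n+1)}\ge\frac4{(2n+1)^2},\qquad 1\le j\le n. \tag{10}$$
Hence $\lambda\ge4/(25\ell^2)$.

Write $z=2\cosh\theta-2$ with $\theta=\alpha+i\beta$ as in Lemma 6, and put
$$Q_n=\frac{\cosh((n+\frac12)\theta)}{\cosh(\theta/2)}.$$
Relative to the input of a layer of size $n$, its $j$-th node has response $Q_{n-j}/Q_n$. These ratios telescope along each run. Every response in run $b+1$ thus has the form
$$q\cdot\frac{Q_j}{Q_{k_{b+1}}}\prod_{i=1}^b\frac1{Q_{k_i}},\qquad 0\le j<k_{b+1}. \tag{11}$$
The ratio $Q_j/Q_k$ is an entry of $(zI+A^{(k)})^{-1}$, so (4) and (10) bound it by $C\ell^3$. It remains to bound the product.

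*Step 2: separating the resonances.* We use $|\cosh(X+iY)|^2=\sinh^2X+\cos^2Y$. Let $\ell<k\le2\ell$. If $\alpha\ge1$, then $|Q_k|\ge1$. Otherwise Lemma 6 gives
$$|Q_k|\ge c\big(\ell\beta^2+|\cos((k+\tfrac12)\beta)|\big).$$
Thus $|Q_k|\ge c$ for all these $k$, unless $\alpha<1$ and $|\beta|\in\mathcal I=[1/(3\ell),\ell^{-1/2}]$. In that case
$$|Q_k|\ge c\,U_k(|\beta|),\qquad U_k(\beta):=1/\ell+|\cos((k+\tfrac12)\beta)|.$$

Fix $\beta\in\mathcal I$, and assign each of the $\ell$ points $(k+\frac12)\beta$ to its nearest zero of the cosine. At most $\ell\beta/\pi+2\le7\ell\beta$ zeros are used. On either side of a zero, the nearest point contributes at most $\sqrt\ell$ to $\sum_kU_k^{-1/2}$. The other points on that side contribute at most $\sum_{1\le j\le\pi/(2\beta)}(2j\beta/\pi)^{-1/2}\le\pi/\beta$. Therefore
$$\frac1\ell\sum_kU_k(\beta)^{-1/2}\le14\beta\big(\sqrt\ell+\pi/\beta\big)\le60.$$

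Choose an $\ell^{-2}$-net $\mathcal N\subset\mathcal I$ with at most $\ell^2$ points. Moving $\beta$ to its nearest net point changes each $U_k$ by a factor of at most four. For independent uniform $k_1,\dots,k_B$,
$$\mathbb E\sum_{\beta\in\mathcal N}\sum_{b=1}^B\prod_{i=1}^bU_{k_i}(\beta)^{-1/2}\le\ell^2B\,60^B.$$
Fix a choice for which the sum obeys this bound. Every product in (11) is then at most $C^B\ell^4$ in modulus, uniformly on $\Omega$. Hence $\gamma\le C^B\ell^7$. ∎

**Theorem 3.** Under (1), every layered path graph with $m\ge2$ follower layers, in-degrees at most $\Delta$ and connectivity $\lambda>0$ satisfies
$$\log(e\gamma)\ge c\big(\log m+m\sqrt\lambda\big).$$
For the standard protocol and $0<\lambda_0\le1$, the least value of $\log(e\gamma)$ over admissible deletions from $R_m$ with $\lambda\ge\lambda_0$ is $\asymp\log m+m\sqrt{\lambda_0}$.

*Proof.* Since $D\ge m$, Theorem 1 gives $g\ge c\log m$. By Lemma 9, Proposition 1 applies with $x=\lambda/2$ and $K=D\log(1+8\Delta/\lambda)$. As $\log(K/D)\le C\lambda^{-1/2}$, it gives $g\ge cm\sqrt\lambda$.

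For the upper bound, suppose first that $\lambda_0>4/25$, and delete nothing. Then $\lambda=1$ by [4], and layer $j$ has response $q^j$, so $g\le Cm$. Otherwise use Lemma 10 with $\ell=\min(m,\lfloor\frac25\lambda_0^{-1/2}\rfloor)$. ∎

**Remark 2.** By [4], a layered path graph in which every follower has an upper neighbor has $\lambda=1$. Theorem 3 shows that, with bounded in-degree, the same condition forces $\log(e\gamma)\ge cm$. Amplification polynomial in $m$ requires $\lambda=O((\log m)^2/m^2)$.

## IV. Examples

We compare two kinds of deletion from $R_m$ under the standard protocol.

### A. Deletions that preserve the connectivity

Suppose no layer is emptied and every remaining follower keeps its upper neighbor. Then $\lambda=1$, and every node of layer $j$ has response $q^j$. At $s=i\omega$,
$$|q|^2=\frac{1+\omega^2}{1-\omega^2+\omega^4},$$
which is largest at $\omega^2=\sqrt3-1$. Hence $\gamma=(1+2/\sqrt3)^{m/2}$, or about $1.468^m$, whichever such deletion is made.

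### B. A deletion that lowers the connectivity

Use the deletion pattern of Lemma 10 with a single run, so that the layer sizes are $1,n,n-1,\dots,1$ with $n=m-1$. By (10), $\lambda\asymp m^{-2}$. Below the first layer, every response is $q$ times an entry of the first column of $(zI+A^{(n)})^{-1}$.

The normalized eigenvectors of $A^{(n)}$ have entries $\frac2{\sqrt{2n+1}}\sin\frac{(2j-1)\pi l}{2n+1}$, $1\le l\le n$. Also $\sum_j\mu_j^{-1}=\operatorname{tr}(A^{(n)})^{-1}=n(n+1)/2$. By (4), each entry of that column is bounded by
$$\frac4{2n+1}\sum_j\frac{\sqrt{\mu_j}}{|z+\mu_j|}\le\frac{60}{2n+1}\sum_j\frac1{\mu_j}\le15m.$$
Thus $\gamma\le23m$. For $m=50$, every deletion in the first example has amplification above $2\times10^8$, whereas this deletion has amplification at most $1150$.

## V. Conclusions

For identical agents with two integrators, one Laplacian and bounded weighted in-degree, depth alone forces nearly linear amplification. Algebraic connectivity carries a further cost, which width can reduce only through a logarithm in the exponent. For the standard protocol, the depth bound is sharp up to a constant factor in $\gamma$, and the trade-offs are sharp up to constant factors in $\log(e\gamma)$. In layered path graphs, keeping connectivity one and keeping the amplification polynomial in the number of layers are incompatible goals.

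The constructions in Propositions 3 and 4 use small weights, and in Proposition 3 many followers listen to the leader. Whether the general bounds are attained with unit weights and bounded degrees remains open. Protocols with absolute velocity feedback, or with different Laplacians for position and velocity, lie outside the model considered here.

## References

[1] M. Fiedler, "Algebraic connectivity of graphs," *Czechoslovak Math. J.*, vol. 23, 1973.

[2] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] H. Hao and P. Barooah, "On achieving size-independent stability margin of vehicular lattice formations with distributed control," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] R. Yoshise and K. Yamamoto, "Algebraic connectivity of layered path graphs under node deletion," arXiv:2204.00356, 2022.

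[5] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[6] J. J. P. Veerman, B. D. Stošić, and A. Olvera, "Spatial instabilities and size limitations of flocks," *Netw. Heterog. Media*, vol. 2, 2007.

[7] F. M. Tangerman, J. J. P. Veerman, and B. D. Stošić, "Asymmetric decentralized flocks," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[8] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[9] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[10] I. Herman, D. Martinec, Z. Hurák, and M. Šebek, "Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon," *IEEE Trans. Autom. Control*, vol. 60, 2015.

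[11] S. K. Yadlapalli, S. Darbha, and K. R. Rajagopal, "Information flow and its relation to stability of the motion of vehicles in a rigid formation," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[12] H. Hao and P. Barooah, "Decentralized control of large vehicular formations: stability margin and sensitivity to external disturbances," arXiv:1108.1409, 2011.

[13] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708, 2022.

[14] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[15] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[16] T. Kaluza, "Über die Koeffizienten reziproker Potenzreihen," *Math. Z.*, vol. 28, 1928.

[17] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.*, vol. 109, 1985.

[18] A. Cumani, "On the canonical representation of homogeneous Markov processes modelling failure-time distributions," *Microelectron. Reliab.*, vol. 22, 1982.

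[19] L. Reichel and L. N. Trefethen, "Eigenvalues and pseudo-eigenvalues of Toeplitz matrices," *Linear Algebra Appl.*, vol. 162–164, 1992.
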